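\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}

\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\FF}{\mathbb F}
\newcommand{\ZZ}{\mathbb Z}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Deterministic RANSAC and the Nearest Codeword Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic approximation of the nearest codeword in a linear code of length $n$ and dimension $k$. Berman and Karpinski obtained the ratio $O(k/\log n)$ in randomized polynomial time. Alon, Panigrahy and Yekhanin reached it deterministically in time $n^{O(\log^* n)}$ and left a complete derandomization open. We give one, over every field. We first regard decoding as subspace recovery with adversarial outliers and bound what any algorithm can achieve through linear independence tests. We then propose a deterministic variant of RANSAC. For every ratio $\rho\ge1+\eta$ it runs in time $(\rho/(\rho-1))^{(1+\eta)k}n^{O_\eta(1)}$, so its exponent matches the bound, which also holds for randomized algorithms. The construction applies to any sampling process with a computable potential that contracts fast enough in expectation. As a second application, we obtain a deterministic polynomial-time approximation scheme for hedge connectivity.
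\end{abstract}

\section{Introduction}

This paper examines whether randomness is needed to fit a linear model to adversarially corrupted data. The basic instance is the nearest codeword problem (NCP). One is given $n$ linear equations in $k$ unknowns and seeks an assignment that violates as few as possible. The problem is NP-hard to approximate within any constant \cite{ABSS}, and the best known polynomial-time ratio is $O(k/\log n)$, due to a randomized algorithm of Berman and Karpinski \cite{BK}. Alon, Panigrahy and Yekhanin \cite{APY} came close to this guarantee deterministically. They lose an unbounded factor either in the ratio or in the exponent of the running time, and they left open whether the loss can be removed.

Our starting point is the treatment of RANSAC by Maunu and Lerman \cite{ML}, in their work on robust subspace recovery (RSR). They assume nothing about the outliers except their number, and they ask that the inliers \emph{permeate} the underlying subspace, so that many inliers lie outside each smaller subspace. Their algorithm draws points until they span a $k$-dimensional subspace, and it keeps the span that contains the most data. For inliers in general position, with $ck$ inliers per outlier, about $e^{1/c}$ attempts suffice. This number is still polynomial when $c$ is of order $1/\log n$, which is the regime of the Berman--Karpinski ratio.

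In that analysis an attempt has two separate tasks. It must avoid the outliers, and it must make progress. The first task involves an unknown set but depends only on its size. The second depends on the geometry of the data but can be observed. We derandomize them by different means. Take any sequence of indices and all $n$ of its cyclic shifts. Some shift meets the outliers at no more than the average number of positions, and a covering design removes those positions. Since this holds for \emph{every} sequence, we remain free to choose the sequence greedily so that all attempts make progress together. Permeance does not have to be assumed: when few points lie outside the current span, that span is already a good answer.

Section~\ref{sec:background} formulates the problem, Section~\ref{sec:contrib} lists our results, and Section~\ref{sec:notation} fixes notation.

\subsection{Necessary Background}\label{sec:background}

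An instance of NCP over a field $\FF$ consists of $g_1,\dots,g_n\in\FF^k$ and $v\in\FF^n$. The goal is to solve
\begin{equation}\label{eq:ncp}
\min_{x\in\FF^k}\ \big|\{i:\langle g_i,x\rangle\ne v_i\}\big|.
\end{equation}
A $\rho$-approximation is an $x$ whose value is at most $\rho$ times the minimum. In the minimum distance problem, the $g_i$ span $\FF^k$, $v=0$, and $x$ must be nonzero.

The equations satisfied by $x$ correspond to the points $(g_i,v_i)\in\FF^{k+1}$ in the $k$-dimensional subspace orthogonal to $(x,-1)$. These points play the role of inliers, and \eqref{eq:ncp} is a version of the $\ell_0$-estimator studied in \cite{ML}.

RANSAC uses the data only through linear independence, so we work in a matroid on a set $E$ of $n$ elements, given by an independence oracle. For vectors, the closure $\cl(S)$ is the set of data points in the span of $S$, and a \emph{flat} is the set of data points in a subspace. We write $\miss(G)=|E\setminus G|$.

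\begin{definition}[Consensus list]\label{def:list}
Let $1\le k,D\le n$ be integers and $\rho>1$. A $(k,D,\rho)$-consensus list is a list of flats $G$, each with $\miss(G)\le\rho D$, such that every flat $F$ with $\rank(F)\le k$ and $\miss(F)\le D$ contains some member of the list.
\end{definition}

Thus, whichever $D$ points are the outliers, some member of the list contains none of them and discards at most $\rho D$ points in all.

\subsection{Contributions of This Work}\label{sec:contrib}

Our results are as follows.
\begin{enumerate}
\item We give a deterministic polynomial-time $O(k/\log n)$-approximation for NCP and for the minimum distance problem, with an arbitrarily small implied constant (Corollary~\ref{cor:ncp}). This answers the question of \cite{APY}.
\item For every $\rho\ge1+\eta$ we construct a consensus list in deterministic time $(\rho/(\rho-1))^{(1+\eta)k}n^{O_\eta(1)}$ (Theorem~\ref{thm:list}). The base $\rho/(\rho-1)$ is optimal in the oracle model, even with randomness (Proposition~\ref{prop:lower}).
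\item These results follow from a general theorem that derandomizes sampling processes with an arbitrarily small loss in the exponent (Theorem~\ref{thm:main}).
\item The same theorem gives a deterministic approximation scheme for hedge connectivity, and for hedge cuts into any fixed number of components (Theorem~\ref{thm:hedge}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:lower} proves the oracle bound. Section~\ref{sec:main} presents the algorithm, which Section~\ref{sec:regimes} applies to matroids, codes and subspace recovery. Section~\ref{sec:compare} compares the known guarantees. Section~\ref{sec:general} treats hedge cuts and weights, and Section~\ref{sec:conclusion} lists some remaining questions.

\subsection{Notation}\label{sec:notation}

We write $[M]=\{1,\dots,M\}$, $\log$ for the binary logarithm, and $\log^{(s)}$ for its $s$-fold iterate. A ground set of size $n$ is identified with $\ZZ_n$. Numerical parameters given to an algorithm are rational. An oracle call or a field operation counts as one step. Over finite fields and over $\mathbb Q$, the linear algebra we use has polynomial bit complexity. By convexity of $x\mapsto-\ln(1-x)$,
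\begin{equation}\label{eq:convex}
\frac{\ln(1-\kappa)}{\ln(1-\epsilon)}\ge\frac{\kappa}{\epsilon}\qquad(0<\epsilon\le\kappa<1).
\end{equation}

\section{Review of Related Work}\label{sec:related}

Fitting a model to a random subset, in the hope that the subset is clean, goes back to Prange \cite{Prange} in coding theory and to Fischler and Bolles \cite{FB} in computer vision. Berman and Karpinski \cite{BK} proved the worst-case ratio $O(k/\log n)$ for NCP. Their deterministic algorithm has ratio $O(k/c)$ for any constant $c$.

The closest work to ours is \cite{APY}. It gives three deterministic guarantees: ratio $O(n/\log n)$ in polynomial time, ratio $O(k\log^{(s)}n/\log n)$ in time $n^{O(s)}$, and ratio $O(k/\log n)$ in time $n^{O(\log^*n)}$. Koch, Strassle and Tan \cite{KST} cite \cite{BK,APY} as the best available approximation algorithms, and we know of no later improvement.

Deterministic substitutes for subsampling also appear in robust statistics. Rousseeuw \cite{Rousseeuw} uses a combinatorial design to guarantee a clean subset, and Hardt and Moitra \cite{HM} derandomize their algorithm for RSR. Both rely on general position, under which a clean subset of the right size automatically spans. An arbitrary code has no such property.

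Several of our ingredients are standard. We use conditional expectations with a pessimistic estimator \cite{Raghavan}, and our hypothesis on the potential is known as multiplicative drift \cite{DJW}. Averaging over a balanced family, so that one member meets an unknown set only a few times, is familiar from Karger's tree packings \cite{Karger} and from \cite{BK}. Enumerating unions of blocks appears in \cite{NSS,APY}, and we take our covering designs from \cite{FGLS}. What we add is the use of a single greedily chosen sequence under all cyclic shifts. This keeps the family exactly balanced while it adapts to the data.

\section{Oracle Thresholds for Consensus Problems}\label{sec:lower}

We first determine what a derandomization should aim for. While more than $\rho D$ points lie outside the current span, a random one of them is an inlier with probability at least $1-1/\rho$. Hence RANSAC needs $O((\rho/(\rho-1))^k)$ attempts. The usual argument of hiding a structure in a uniform matroid (see \cite{JK}) shows that independence tests cannot do better.

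\begin{proposition}[Oracle lower bound]\label{prop:lower}
Let $\rho>1$, $k\ge1$, $D=\lceil(k+1)^2/(\rho-1)\rceil$ and $n=\lfloor\rho D\rfloor+k+1$. Consider matroids on $n$ elements that have a flat of rank $k$ missing $D$ elements. Suppose a randomized algorithm makes at most $Q$ independence queries and, on each such matroid, finds a flat of rank at most $k$ missing at most $\rho D$ elements with probability at least $1/2$. Then
\[
Q+1\ge\frac1{2e}\Big(\frac{\rho}{\rho-1}\Big)^{k+1}.
\]
\end{proposition}

\begin{proof}
Choose a uniformly random $D$-set $O\subset E$. Represent $E\setminus O$ by generic points of a hyperplane through the origin in $\mathbb R^{k+1}$, and $O$ by generic points of $\mathbb R^{k+1}$. The independent sets are the sets of size at most $k$ and the $(k+1)$-sets that meet $O$. A correct output has at least $k+1$ elements and rank at most $k$, so it avoids $O$. A fixed $(k+1)$-set avoids $O$ with probability at most
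\[
\Big(1-\frac Dn\Big)^{k+1}\le\Big(\frac{(\rho-1)D+k+1}{\rho D}\Big)^{k+1}\le e\Big(1-\frac1\rho\Big)^{k+1}.
\]
Fix the random bits and run the algorithm, for at most $Q$ queries, on the uniform matroid of rank $k+1$. The true execution agrees with this one unless a queried $(k+1)$-set avoids $O$. If it agrees, success requires the output to avoid $O$. The success probability is therefore at most $(Q+1)e(1-1/\rho)^{k+1}$.
\end{proof}

For $2\le\rho\le k$ these instances have $n=O(k^2)$. Polynomially many queries therefore cannot give the ratio $o(k/\log n)$. The proposition does not apply to algorithms that inspect the entries of a generator matrix.

\section{A Deterministic Variant of RANSAC}\label{sec:main}

Section~\ref{sec:drift} isolates the property of RANSAC that we need. Section~\ref{sec:cover} explains how to avoid a small set of positions, and Section~\ref{sec:complete} combines the two.

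\subsection{Generic Drift Condition}\label{sec:drift}

\begin{definition}[Sampling process]
A sampling process on $E=\ZZ_n$ consists of a set of states, an initial state $s_0$, an update rule $(s,e)\mapsto s\cdot e$, and a rational potential $\Phi$ with values in $\{0\}\cup[1,\infty)$. States with $\Phi=0$ are \emph{terminal}, and updates leave them unchanged. The process has \emph{drift} $\kappa\in(0,1)$ if every state satisfies
\begin{equation}\label{eq:drift}
\frac1n\sum_{e\in E}\Phi(s\cdot e)\le(1-\kappa)\Phi(s).
\end{equation}
A \emph{complete run} is a sequence of elements whose updates lead from $s_0$ to a terminal state.
\end{definition}

We assume that updates and potentials can be evaluated and that $\Phi_0=\Phi(s_0)\ge1$. We want a complete run that avoids an unknown set $O$ of at most $\epsilon n$ outliers. Set
\[
a=-\ln(1-\epsilon),\qquad b=-\ln(1-\kappa).
\]
A random sequence of length $T$ avoids $O$ with probability at least $e^{-aT}$. Conditioned on this event, its expected final potential is at most $\Phi_0e^{-(b-a)T}$. When $b>a$, random sampling thus succeeds within roughly $\Phi_0^{a/(b-a)}$ attempts. This is the exponent we will reproduce.

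\subsection{Avoiding a Few Positions}\label{sec:cover}

We use the set-inclusion families of Fomin, Gaspers, Lokshtanov and Saurabh.

\begin{lemma}[\cite{FGLS}]\label{lem:fgls}
Given integers $L\ge p\ge q$, one can deterministically construct a family of $q$-subsets of $[L]$ such that every $p$-subset of $[L]$ contains a member. The size of the family and the construction time are at most $2^{o(L)}\binom Lq/\binom pq$.
\end{lemma}

Our sequences are far longer than the logarithm of the time we can afford. We therefore apply this lemma to blocks of positions.

\begin{lemma}\label{lem:cover}
For each $\eta\in(0,1/2]$ there is $C_0\ge1$ with the following property. Given $0<\epsilon\le1-\eta$ and an integer $T\ge1$, one can deterministically construct an integer $M\le C_0(T+1/\epsilon)$ and a family $\cS$ of subsets of $[M]$ such that
\begin{enumerate}
\item every member of $\cS$ has at least $T$ elements;
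\item every set of at most $\epsilon M$ positions is disjoint from some member of $\cS$;
\item $|\cS|\le C_0e^{(1+\eta)aT}$.
\end{enumerate}
The construction takes time $C_0e^{(1+\eta)aT}\poly(M)$.
\end{lemma}

\begin{proof}
Put $h=\eta^2/16$, $\ell=\max\{1,\lfloor h/\epsilon\rfloor\}$ and $\epsilon'=\ell\epsilon$. Then
\[
h/2\le\epsilon'\le1-\eta,\qquad \epsilon'\le a\ell\le\ln(1/\eta).
\]
Let $q=\lceil T/\ell\rceil$, $L=\lceil q/h^2\rceil$ and $M=L\ell$, so that $M\le2(T+\ell)/h^2$. Divide $[M]$ into $L$ blocks of length $\ell$. A set of at most $\epsilon M=\epsilon'L$ positions leaves at least $p=\lceil(1-\epsilon')L\rceil$ blocks untouched, and $p-q\ge(1-\epsilon'-h^2)L>0$. Apply Lemma~\ref{lem:fgls}, and let $\cS$ consist of the corresponding unions of $q$ blocks. The first two properties follow.

For the third, we have
\[
\binom Lq\Big/\binom pq\le\Big(\frac L{p-q}\Big)^q\le(1-\epsilon'-h^2)^{-q}.
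\]
If $\ell=1$, then $-\ln(1-\epsilon')=a\ell$. Otherwise $\epsilon'\le h$, and $-\ln(1-\epsilon')\le(1+2h)\epsilon'$. In both cases,
\[
-\ln(1-\epsilon'-h^2)\le-\ln(1-\epsilon')+\frac{2h^2}{\eta}
\le\Big(1+2h+\frac\eta4\Big)a\ell\le\Big(1+\frac\eta2\Big)a\ell.
\]
Since $L\le2q/h^2$ and $a\ell\ge h/2$, the factor $2^{o(L)}$ is $O_\eta(e^{\eta a\ell q/2})$. Hence $|\cS|=O_\eta(e^{(1+\eta)a\ell q})$. Finally, $a\ell q\le aT+\ln(1/\eta)$.
\end{proof}

Lemma~\ref{lem:fgls} is needed only for sharp exponents. For $\epsilon\le1/2$, one could take $2q$ blocks of length $\lfloor1/(2\epsilon)\rfloor$ and all unions of $q$ of them. This gives $|\cS|=e^{O(aT+1)}$, which already suffices for an $O(k/\log n)$ ratio.

\subsection{Complete Guarantee with Adversarial Outliers}\label{sec:complete}

Algorithm~\ref{alg:cyclic} maintains one attempt for each shift $u\in\ZZ_n$ and each $S\in\cS$. The attempt $(u,S)$ reads the elements $u+c_t$ for $t\in S$, in increasing order of $t$. The offsets $c_1,\dots,c_M$ are shared by all attempts and are chosen one at a time. If $s_{u,S}$ denotes the state of an attempt after position $t$, we set
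\[
\Psi_t=\sum_{u\in\ZZ_n}\sum_{S\in\cS}\Phi(s_{u,S})\,(1-\kappa)^{|S\setminus[t]|}.
\]

\begin{algorithm}[ht]
\caption{Cyclic RANSAC}\label{alg:cyclic}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a sampling process with drift $\kappa$, outlier fraction $\epsilon$, slack $\eta$
\STATE Build $(M,\cS)$ by Lemma~\ref{lem:cover} for $T=1,2,\dots$ until $n|\cS|\Phi_0(1-\kappa)^T<1$
\STATE $s_{u,S}\gets s_0$ for all $u\in\ZZ_n$ and $S\in\cS$
\FOR{$t=1,\dots,M$}
\STATE Choose the $c_t\in\ZZ_n$ for which the following update makes $\Psi_t$ smallest
\STATE $s_{u,S}\gets s_{u,S}\cdot(u+c_t)$ for all $u\in\ZZ_n$ and all $S\ni t$
\ENDFOR
\STATE \textbf{return} the runs $(u+c_t)_{t\in S}$ and their final states
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Derandomized sampling]\label{thm:main}
For each $\eta\in(0,1/2]$ there is a constant $C$ such that the following holds. Suppose that $1/n\le\epsilon\le1-\eta$ and $b>(1+\eta)a$, and put
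\[
\theta=\frac{(1+\eta)a}{b-(1+\eta)a},\qquad B=(Cn)^{1+\theta}\,\Phi_0^{\theta}.
\]
Then Algorithm~\ref{alg:cyclic} returns at most $B$ runs, all complete, and every $O\subset E$ with $|O|\le\epsilon n$ is avoided by one of them. It uses $B\cdot\poly(Cn,1+\theta,\log(2\Phi_0))$ updates, evaluations of $\Phi$ and arithmetic operations.
\end{theorem}

\begin{proof}
\emph{Size and time.} By Lemma~\ref{lem:cover},
\[
n|\cS|\Phi_0(1-\kappa)^T\le nC_0\Phi_0\,e^{-(b-(1+\eta)a)T}.
\]
Line 2 therefore stops at some $T\le1+\ln(nC_0\Phi_0)/(b-(1+\eta)a)$. As $e^a\le1/\eta$, the number of runs is
\[
n|\cS|\le nC_0\,\eta^{-2}(nC_0\Phi_0)^\theta\le B,\qquad\text{with } C=C_0/\eta^2.
\]
Since $a\ge\epsilon\ge1/n$, we also have $T\le1+n\theta\ln(nC_0\Phi_0)$ and $M\le C_0(T+n)$. Each of the $M$ iterations tries $n$ offsets on at most $B$ attempts, which gives the operation count.

\emph{Progress.} Every $S$ has at least $T$ elements, so $\Psi_0<1$. Fix $c_1,\dots,c_{t-1}$ and suppose that $c_t$ is uniform in $\ZZ_n$. The terms of $\Psi$ with $t\notin S$ do not change. In a term with $t\in S$, the exponent of $1-\kappa$ drops by one. The element $u+c_t$ is uniform, so by \eqref{eq:drift} the expectation of this term is at most its previous value. The minimizing offset thus gives $\Psi_t\le\Psi_{t-1}$. It follows that
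\[
\sum_{u,S}\Phi(s_{u,S})=\Psi_M<1.
\]
Nonzero potentials are at least $1$, so every final state is terminal.

\emph{Avoidance.} Let $|O|\le\epsilon n$. For each $t$, exactly $|O|$ shifts $u$ satisfy $u+c_t\in O$, regardless of how $c_t$ was chosen. Hence some $u$ satisfies
\[
|\{t\in[M]:u+c_t\in O\}|\le\epsilon M.
\]
By Lemma~\ref{lem:cover}, some $S\in\cS$ contains none of these positions. The run $(u,S)$ avoids $O$.
\end{proof}

\section{Optimal Guarantees in Multiple Regimes}\label{sec:regimes}

We now match the exponent of Proposition~\ref{prop:lower}. Section~\ref{sec:large} treats large ratios, including those needed for the question of \cite{APY}. Section~\ref{sec:bounded} treats bounded ratios. The remaining subsections give the consequences.

\subsection{Large Approximation Ratios}\label{sec:large}

\begin{proposition}\label{prop:large}
Fix $\eta\in(0,1/10]$. If $\rho\ge2/\eta^2$, a $(k,D,\rho)$-consensus list of size $O_\eta(n^2e^{(1+4\eta)k/\rho})$ can be found deterministically in time $e^{(1+4\eta)k/\rho}\poly(n)$.
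\end{proposition}

\begin{proof}
The states are flats, starting from $\cl(\emptyset)$. A flat $G$ is terminal if $\miss(G)\le\rho D$ or $\rank(G)>k$. For the other flats, put
\[
G\cdot e=\cl(G\cup\{e\}),\qquad \Phi(G)=(1-\eta)^{\rank(G)-k}.
\]
If $\cl(\emptyset)$ is terminal, it forms a consensus list by itself. Otherwise $\epsilon=D/n$ satisfies $1/n\le\epsilon<1/\rho$.

At a nonterminal flat, more than a $\rho\epsilon$ fraction of the elements increase the rank. Each of these multiplies $\Phi$ by at most $1-\eta$, and the others leave the state unchanged. The process therefore has drift $\kappa=\eta\rho\epsilon$. By \eqref{eq:convex}, $b/a\ge\eta\rho$. Since $2\le\eta^2\rho$, Theorem~\ref{thm:main} applies with
\[
\theta\le\frac{1+\eta}{\eta\rho-2}\le\frac{1+\eta}{(1-\eta)\eta\rho}\le1.
\]
Moreover $\ln\Phi_0\le k\eta/(1-\eta)$, and so
\[
\theta\ln\Phi_0\le\frac{1+\eta}{(1-\eta)^2}\cdot\frac k\rho\le(1+4\eta)\frac k\rho.
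\]
Return the final states that miss at most $\rho D$ elements. If $F$ is as in Definition~\ref{def:list}, some run avoids $E\setminus F$. Its final state lies in $F$ and has rank at most $k$. Being terminal, it misses at most $\rho D$ elements.
\end{proof}

\subsection{Bounded Approximation Ratios}\label{sec:bounded}

For bounded $\rho$, the draws that fall inside the current span cost a constant factor in the exponent. We remove this loss by restarting a bounded number of times, each time on the points outside the span.

\begin{theorem}[Consensus lists]\label{thm:list}
Fix $\eta\in(0,1]$. For every $\rho\ge1+\eta$, a $(k,D,\rho)$-consensus list can be found deterministically in time
\[
\Big(\frac{\rho}{\rho-1}\Big)^{(1+\eta)k}n^{O_\eta(1)}.
\]
\end{theorem}

\begin{proof}
It suffices to prove the bound with $1+5\eta$ in the exponent for $\eta\le1/10$. Let $a=\ln(\rho/(\rho-1))$, so that $1/\rho\le a\le\ln(1+1/\eta)$. Proposition~\ref{prop:large} covers $\rho\ge2/\eta^2$, and we assume $\rho<2/\eta^2$.

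Start with a $(k,D,\rho_1)$-consensus list for $\rho_1=2/\eta^3$. Since $1/\rho_1\le\eta a$, Proposition~\ref{prop:large} finds it in time $e^{2\eta ak}\poly(n)$. Let $\zeta\in(0,1/2)$ be a small constant, chosen below in terms of $\eta$, and set
\[
K=\lceil\zeta^{-1}\ln\rho_1\rceil,\qquad j=\lceil\eta k/K\rceil.
\]

We refine the list in rounds. A round keeps every flat that misses at most $\rho D$ elements and replaces each other flat $G$ as follows. Consider the process on the ground set $A=E\setminus G$ that starts at $G$ and updates by closure. Call $H$ terminal if
\begin{equation}\label{eq:round}
\rank(H)\ge\rank(G)+j\qquad\text{or}\qquad\miss(H)\le(1-\zeta)\miss(G).
\end{equation}
Otherwise let $\Phi(H)=\zeta^{\rank(H)-\rank(G)-j}$. A nonterminal $H$ contains less than a $\zeta$ fraction of $A$, and each other element of $A$ multiplies $\Phi$ by at most $\zeta$. Thus \eqref{eq:drift} holds with $1-\kappa=2\zeta$.

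Apply Theorem~\ref{thm:main} with $\epsilon=1/\rho$ and slack $\eta/2$, noting that $1/|A|\le\epsilon\le1-\eta/2$. Here
\[
\theta=\frac{(1+\eta/2)a}{\ln(1/(2\zeta))-(1+\eta/2)a}.
\]
Because $a\le\ln(1+1/\eta)$, we can choose $\zeta=\zeta(\eta)$ so that $0<\theta\le1$ and $\theta\ln(1/\zeta)\le(1+\eta)a$. We replace $G$ by the resulting final states, of which there are at most $(Cn)^2e^{(1+\eta)aj}$. All of them satisfy \eqref{eq:round}.

Perform $R=\lfloor k/j\rfloor+K$ rounds, and return the flats that miss at most $\rho D$ elements. To check correctness, fix $F$ as in Definition~\ref{def:list}. The initial list has a member inside $F$. If a flat $G\subset F$ is replaced, then $E\setminus F$ is a subset of $A$ of size at most $D<|A|/\rho$. One of the replacements therefore lies inside $F$. Follow this increasing chain of flats. The first alternative in \eqref{eq:round} occurs at most $\lfloor k/j\rfloor$ times. After $K$ occurrences of the second, at most $e^{-\zeta K}\rho_1D\le D$ elements are missed. So the chain reaches a flat that is kept within $R$ rounds.

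Finally, $R\le K/\eta+K=O_\eta(1)$ and $jR\le(1+\eta)k+K$. The total time is at most
\[
n^{O_\eta(1)}\exp\big(2\eta ak+(1+\eta)^2ak\big)\le n^{O_\eta(1)}e^{(1+5\eta)ak}.\qedhere
\]
\end{proof}

\subsection{Results for Linear Codes}

\begin{corollary}[Nearest codeword and minimum distance]\label{cor:ncp}
Over any field, NCP and the minimum distance problem have deterministic $\rho$-approximation algorithms with the running time of Theorem~\ref{thm:list}. In particular, for every $c\ge1$, both can be approximated within
\[
\max\Big\{2,\ \frac{k}{c\log n}\Big\}
\]
in deterministic time $n^{O(c)}$.
\end{corollary}

\begin{proof}
We may assume $k\le n$. For NCP, first test whether all equations can be satisfied. If not, construct a $(k,D,\rho)$-consensus list for the points $(g_i,v_i)$ and each $D\in[n]$. For every listed flat whose equations are consistent, compute a solution, and return the best one.

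Let $x^*$ be optimal, with value $D$. The equations it satisfies form a flat $F$ of rank at most $k$ with $\miss(F)=D$. Some listed $G\subset F$ has $\miss(G)\le\rho D$. Its equations are consistent, and each of their solutions has value at most $\rho D$.

For the minimum distance, use the points $g_i$. For each listed flat of rank less than $k$, compute a nonzero $x$ orthogonal to its points. The zero set of a nonzero codeword of minimum weight is a flat of rank less than $k$, so the same argument applies.

For the last claim, take $\eta=1$ and $\rho=\max\{2,\lfloor k/(c\log n)\rfloor\}$. Then $k\ln(\rho/(\rho-1))\le2k/\rho\le4c\log n$.
\end{proof}

Over a fixed finite field, the case $k=O(\log n)$ can of course be solved exactly by enumeration.

\subsection{Results for Subspace Recovery}

Consider $N$ points, of which $N_{\rm in}$ lie on a $d$-dimensional subspace $L_*$ and $N_{\rm out}\ge1$ lie outside it. Let $P$ be the least number of inliers outside a proper subspace of $L_*$. This is the permeance statistic in Lemma~2 of \cite{ML}.

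\begin{corollary}
Given $\rho\ge2$ with $P>(\rho-1)N_{\rm out}$, one can recover $L_*$ deterministically in time $(\rho/(\rho-1))^{(1+\eta)d}N^{O_\eta(1)}$.
\end{corollary}

\begin{proof}
Construct $(d,D,\rho)$-consensus lists for all $D$, and return the span of the largest listed flat of rank at most $d$. A proper subflat of the inliers misses at least $P+N_{\rm out}>\rho N_{\rm out}$ points. The list for $D=N_{\rm out}$ must therefore contain the full set of inliers. Every other subspace of dimension at most $d$ misses at least $P>N_{\rm out}$ points.
\end{proof}

For inliers in general position, $P=N_{\rm in}-d+1$. When $N_{\rm in}\gg d$, the base $\rho/(\rho-1)$ can then be taken close to $N/N_{\rm in}$, as in the expected iteration count of \cite[Proposition~1]{ML}.

\section{Comparison of Theoretical Results}\label{sec:compare}

Table~\ref{tab:compare} collects the guarantees for NCP. Among the deterministic methods, Cyclic RANSAC is the only one that attains the randomized ratio in polynomial time for codes of every rate. It does not improve on that ratio, and by Proposition~\ref{prop:lower} an improvement would need more than independence tests.

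\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
\textbf{Method} & \textbf{Ratio} & \textbf{Time} & \textbf{Deterministic}\\ \hline\hline
Berman--Karpinski \cite{BK} & $O(k/\log n)$ & $n^{O(1)}$ & no\\ \hline
Berman--Karpinski \cite{BK} & $O(k/c)$ & $n^{O(c)}$ & yes\\ \hline\hline
Alon--Panigrahy--Yekhanin \cite{APY} & $O(n/\log n)$ & $n^{O(1)}$ & yes\\ \hline
Alon--Panigrahy--Yekhanin \cite{APY} & $O(k\log^{(s)}n/\log n)$ & $n^{O(s)}$ & yes\\ \hline
Alon--Panigrahy--Yekhanin \cite{APY} & $O(k/\log n)$ & $n^{O(\log^*n)}$ & yes\\ \hline\hline
Cyclic RANSAC (this work) & $O(k/\log n)$ & $n^{O(1)}$ & yes\\ \hline
\end{tabular}
\caption{Approximating the nearest codeword in a code of length $n$ and dimension $k\ge\log n$.}\label{tab:compare}
\end{table}

\section{Generalization to Hedge Cuts and Weighted Data}\label{sec:general}

Theorem~\ref{thm:main} does not refer to linear algebra. Section~\ref{sec:hedge} applies it to random contraction in graphs, and Section~\ref{sec:weights} adds weights.

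\subsection{A Variant for Hedge Cuts}\label{sec:hedge}

Suppose the edges of a multigraph on $\nu\ge r$ vertices are partitioned into $n$ groups, called hedges. A \emph{hedge $r$-cut} is a set of hedges whose removal leaves at least $r$ components. For $r=2$ the minimum size is the hedge connectivity, which cannot be computed in polynomial time under the exponential time hypothesis \cite{JLMPS}. Randomized approximation schemes are due to Ghaffari, Karger and Panigrahi \cite{GKP} for $r=2$, and to Chandrasekaran, Xu and Yu \cite{CXY} for fixed $r$. We are not aware of an earlier deterministic scheme. The degree count in the following proof is standard in the analysis of random contraction.

\begin{theorem}[Hedge cuts]\label{thm:hedge}
Fix $r\ge2$ and $\delta\in(0,1]$. A hedge $r$-cut of size at most $1+\delta$ times the minimum can be found deterministically in time $n^{O(1/\delta)}\nu^{O(r\log(2/\delta)/\delta)}$, up to a factor depending only on $\delta$.
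\end{theorem}

\begin{proof}
We may assume that the optimum $D$ is positive and known, since we can try all values. The states are partitions $\cP$ of the vertices, starting from singletons. A hedge \emph{leaves} a part if one of its edges has exactly one end in that part. Call $\cP$ terminal if $|\cP|<r$, or if there are $r-1$ parts such that at most $(1+\delta)D$ hedges leave at least one of them. This can be tested in time $\nu^{O(r)}\poly(n)$. A terminal partition with at least $r$ parts yields an $r$-cut of the required size, namely the hedges that leave those $r-1$ parts.

At a nonterminal state, the update by a hedge merges all parts joined by its edges, and
\[
\Phi(\cP)=|\cP|^j,\qquad j=\lceil2(r-1)\ln(4/\delta)\rceil.
\]
If the initial state is terminal, we are done. Otherwise $\epsilon=D/n<1/(1+\delta)$.

Fix a nonterminal $\cP$, and let $x_e$ be the fraction of its parts that the hedge $e$ leaves. These parts merge in groups of at least two, so
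\[
\Phi(\cP\cdot e)\le(1-f(x_e))\,\Phi(\cP),\qquad f(x)=1-(1-x/2)^j.
\]
Choose $r-1$ distinct parts uniformly at random. The hedge $e$ leaves one of them with probability at most $\min\{1,(r-1)x_e\}$. As $\cP$ is not terminal,
\[
\sum_e\min\{1,(r-1)x_e\}>(1+\delta)D.
\]
The function $f$ is increasing and concave on $[0,1]$, with $f(0)=0$ and $f(1/(r-1))\ge1-\delta/4$. Hence $f(x)\ge(1-\delta/4)\min\{1,(r-1)x\}$, and
\[
\frac1n\sum_ef(x_e)\ge(1-\delta/4)(1+\delta)\epsilon\ge(1+\delta/2)\epsilon.
\]
The process thus has drift $\kappa=(1+\delta/2)\epsilon<1$. By \eqref{eq:convex}, Theorem~\ref{thm:main} applies with $\eta=\delta/4$, $\theta\le5/\delta$ and $\Phi_0=\nu^j$, which gives the stated time.

One of the runs avoids an optimal cut. It never merges two components that this cut separates, so its terminal state has at least $r$ parts.
\end{proof}

Here $\kappa$ exceeds $\epsilon$ only by the factor $1+\delta/2$. The sharp exponent in Lemma~\ref{lem:cover} is therefore essential for this application.

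\subsection{A Variant for Weighted Data}\label{sec:weights}

Suppose that the equations or hedges have positive rational weights, and that we minimize the discarded weight. Guess the largest weight $W$ discarded by an optimal solution. All heavier elements are retained by that solution, so we contract them at the start. Replace each remaining element $e$ by $\lceil w_en/(\delta W)\rceil$ copies, each worth $\delta W/n$. This creates $O(n^2/\delta)$ elements. It increases the weight of any set of original elements by at most $\delta W$, which is at most $\delta$ times the optimum. Our algorithms discard either all copies of an element or none. Corollary~\ref{cor:ncp} and Theorem~\ref{thm:hedge} therefore extend to weights, with an additional factor $1+\delta$ in the ratio for any fixed $\delta>0$.

\section{Conclusion}\label{sec:conclusion}

We have shown that RANSAC can be made deterministic against adversarial outliers, with an arbitrarily small loss in the exponent and without a general position assumption. This gives the Berman--Karpinski ratio for the nearest codeword problem in deterministic polynomial time.

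Several questions remain. Our scheme for hedge connectivity has exponent $O(\delta^{-1}\log(2/\delta))$, while the randomized scheme of \cite{GKP} has exponent $O(\log(2/\delta))$. We also do not know how to treat linear inequalities, as in minimizing the number of points misclassified by a halfspace. Our approach would need a computable potential that contracts on violated constraints and starts at $e^{O(k)}$, and rank no longer provides one. Finally, the same obstacle arises for noisy inliers, where a point that increases the rank need not improve the fit.

\end{document}
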